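# The Exact Asymptotic Regret of Metareasoning in Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that pays $c$ for each simulation must weigh the cost of deliberating against the risk of acting badly. For $k$ normal actions, Hay and Russell (2011) bounded the resulting regret by $O(c^{1/3})$, and left open both the optimal regret and its extension to search trees. We show that the optimal regret in their model is $2^{1/3}\kappa M(k)c^{2/3}+O(c\log^2(1/c))$. Here $M(k)$ is the expected maximum of $k$ unit normals, and $\kappa$ is the constant of Chernoff's sequential sign test. We obtain this as the depth-one case of an exact asymptotic formula for trees of max, min and chance nodes with normal rewards, including infinite trees with any bounded branching and any discount factor below one. We also analyze round robin sampling with optimal stopping. At depth one it loses a factor $(k/2)^{2/3}$, and in infinite trees every fixed sampling order can have the wrong exponent.

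## 1 Introduction

Planning programs and game players choose actions by simulating their consequences, and simulation takes time. *Metareasoning* treats the choice of what to simulate, and of when to stop, as a decision problem in its own right (Russell and Wefald, 1991). The *regret* of a metalevel policy is its expected simulation cost plus its expected loss from taking an inferior action. The least possible regret, $R_c^*$, measures what the agent loses because each simulation costs $c$.

Hay and Russell (2011) developed this view for Monte Carlo tree search (MCTS), as an alternative to the bandit view behind UCT (Kocsis and Szepesvári, 2006). Their Theorems 6–8 concern $R_c^*$. They show that it tends to zero with $c$. For $k$ normal actions they give a bound of order $c^{1/3}$, using round robin sampling with a fixed sample size. They also bound $R_c^*$ below by the regret of optimally stopped round robin at cost $c/k$, and suggest that this may have the same order. Hay et al. (2012) continued the theory with bounds on the number of samples.

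The problem with a single unknown is much older. Chernoff (1961, 1965) studied sequential tests for the sign of a normal mean, and Bickel and Yahav (1972) found the first-order Bayes risk for one-parameter exponential families. The exponent $2/3$ and the constant $\kappa$ below come from this work. Two normal alternatives reduce to the same problem (Fudenberg et al., 2018), so our leading term for two actions at depth one is essentially classical. For more alternatives, Chick and Frazier (2012) build heuristics from the one-dimensional solution; see Chick et al. (2026) for a recent account.

Recent work on $k$ actions gives rates for several related criteria. Harding and Kandasamy (2025) study our objective without a prior, with bounds that match up to logarithmic factors in most regimes. Bayesian rates are known up to constant factors for a fixed budget (Komiyama et al., 2021) and for a fixed error probability (Russo and Pacchiano, 2026). Both papers identify near ties between the two best actions as the main difficulty. Huang et al. (2026) reduce such ties to a sign problem in a fixed-budget setting with abstention.

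For trees, the worst case is discouraging. With branching $b$ and discount $\gamma$, the minimax rate of planning deteriorates once $b\gamma^2>1$ (Bubeck and Munos, 2010). Better guarantees depend on the number of nearly optimal nodes (Grill et al., 2016). Bayesian search algorithms with normal priors or approximations were proposed by Dorard and Shawe-Taylor (2010) and Tesauro et al. (2010). We know of no earlier determination of the leading term of $R_c^*$, either for three or more actions or for trees.

Our results are as follows.

- **The optimal regret (Theorem 3).** For every normal tree model,
$$R_c^*\sim\tfrac12\kappa g\,(4\sigma^2c)^{2/3}.$$
Here $\sigma$ is the discounted horizon and $g$ is the expected immediate reward of the best action. The remainder is $O(c\log^2(1/c))$ for finite trees and $O(c^{2/3+\delta})$, with $\delta>0$, for infinite ones. There is no threshold at $b\gamma^2=1$.
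- **Round robin (Theorem 4).** In Hay and Russell's model, optimally stopped round robin has regret of order $c^{2/3}$, asymptotically $(k/2)^{2/3}$ times the optimum. Their lower bound is asymptotically too small by exactly the factor $2^{2/3}$.
- **Fixed sampling orders (Theorem 5).** In the complete infinite max tree with $b\gamma^2>1$, we find the best exponent available to a fixed sampling order with optimal stopping. It is smaller than $2/3$, and tends to zero as $\gamma\to1$.

Section 2 defines the model, and Section 3 gives the facts we need about sign tests. Section 4 shows how to replace the value of an infinite tree by a linear function of a few rewards at small cost. Section 5 proves the regret bounds, and Section 6 discusses what remains open.

## 2 Monte Carlo sampling in trees

### 2.1 The normal tree model

**Definition 1.** A **normal tree model** consists of the following.

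- A known tree in which each node has at most $b$ children. The children $1,\dots,k$ of the root, $2\le k\le b$, are the **actions** and have level $0$. The level of $v$ is written $|v|$. Either all leaves have level $D-1$, or there are no leaves and $D=\infty$.
- A discount $\gamma\in(0,1]$, with $\gamma<1$ if $D=\infty$.
- For each internal node below the root, a known backup operator: maximum, minimum, or average with positive probabilities $p(\cdot\mid v)$. Nodes of the first two kinds are **decision nodes**, and the others are **chance nodes**.
- Independent mean rewards $\theta_v\sim\mathrm{Normal}(0,1)$ at all nodes below the root.

The utility of a node is $U_v=\theta_v+W_v$, where $W_v$ is $\gamma$ times the backup of its children's utilities, and $W_v=0$ at a leaf. A **computation** costs $c$, selects a node $v$, and returns $\theta_v$ plus independent unit normal noise.

Throughout, $C$ denotes a constant that depends only on $b,\gamma,D$ and any subscripts, and may change from line to line. The cost $c$ is assumed small enough, $\phi$ and $\Phi$ are the unit normal density and distribution function, and $\|\cdot\|_q$ is the $L^q$ norm.

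Backups are 1-Lipschitz in the maximum norm. Also, any family of at most $b^{h+1}$ unit normals $Z_v$ satisfies
$$\big\|\max_v|Z_v|\big\|_q\le C_q\sqrt{h+1}.\tag{1}$$
So when $D=\infty$, the utilities of truncated trees converge almost surely and in every $L^q$. Their limits define $U_v$.

A policy $\pi$ performs $N$ adaptively chosen computations and then takes an action $I$. Define
$$\ell(\theta)=\mathrm E_\pi\big[cN+\max_iU_i-U_I\mid\theta\big],\qquad R_c^\pi=\mathrm E\,\ell(\theta),\qquad R_c^*=\inf_\pi R_c^\pi .$$
We allow randomized policies and arbitrary final choices. Neither changes the infimum, since we can fix the random seed and take the action of highest posterior mean. With $I^*$ the best action, put
$$\sigma_H=\sum_{h<H}\gamma^h,\qquad \sigma=\sigma_D,\qquad g=\mathrm E\,\theta_{I^*}.$$

**Example 1.** For $D=1$ this is the model of Hay and Russell's Theorems 7 and 8, with $\sigma=1$ and $g=M(k)$. After $n$ samples of each action the posterior means have variance $n/(n+1)$, so the regret is
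$$ckn+M(k)\big(1-\sqrt{n/(n+1)}\big).$$
Their Theorem 7 charges $c$ per round and has the larger loss term $M(k)/\sqrt{n+1}$, so its rate $c^{1/3}$ should be read as an upper bound. The exact expression has minimum asymptotic to $\sqrt{2kM(k)c}$, which is still far above the optimal regret.

### 2.2 Near ties

For a decision node $u$, let $G_u$ be the smallest distance between the utilities of two of its children. Let $G$ and $G'$ be the leads of the best action over the second and third best. Gaps that do not exist are infinite.

Given all other rewards, the children of a node have independent normal utilities of variance one. Hence
$$P(G_u\le y)\le b^2y,\qquad P(G\le y)\le b^2y,\qquad P(G'\le y)\le b^3y^2 .\tag{2}$$
Each bound also holds conditionally on all rewards except those of the children concerned. In particular, ties have probability zero.

Let $A_{ij}$ be the event that $i$ and $j$ are the two best actions, in either order. Let $Z_{ij}=\max_{l\ne i,j}U_l$, which is $-\infty$ if $k=2$, and put
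$$g_{ij}=\mathrm E\big[\phi(U_j-W_i)\,1\{U_j>Z_{ij}\}\big].$$

**Lemma 1.** *We have*
$$g_{ij}=\lim_{y\downarrow0}\frac{P(A_{ij},\ |U_i-U_j|\le y)}{2y},\qquad \sum_{i<j}g_{ij}=\frac g2>0 .$$

*Proof.* Integrating over $\theta_i$ shows that the density of $U_i-U_j$ on $A_{ij}$ is
$$y\mapsto\mathrm E\big[\phi(U_j-W_i+y)\,1\{\min(U_j,U_j+y)>Z_{ij}\}\big].$$
This is continuous at zero by bounded convergence. That proves the limit, and hence $g_{ij}=g_{ji}$. Since $\mathrm E[\theta_i1\{\theta_i>y\}]=\phi(y)$,
$$\mathrm E[\theta_i1\{I^*=i\}]=\mathrm E\,\phi\big(\max_{j\ne i}U_j-W_i\big)=\sum_{j\ne i}g_{ij}.$$
The middle expression is positive. Sum over $i$. □

## 3 Sequential sign tests

Let $X$ be a Brownian motion with unit variance and unknown drift $x$. A **test** is a possibly randomized stopping time $\tau$, together with a decision $d\in\{-1,1\}$ made at that time. Its risk is
$$r(x)=\mathrm E_x\tau+|x|\,P_x(dx<0).$$
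This is Chernoff's problem. Define
$$\kappa_L=\inf_{\text{tests}}\int_{-L}^Lr(x)\,dx,\qquad\kappa=\lim_{L\to\infty}\kappa_L,\qquad\omega(L)=\kappa-\kappa_L .$$
The function $\kappa_L$ is nondecreasing, and we set $\omega(\infty)=0$.

A test can be **truncated** at time $T$ by reporting the sign of $X_T$ if it has not yet stopped. This raises its integrated risk over any interval by at most
$$\int_{\mathbb R}|x|\,\Phi(-|x|\sqrt T)\,dx=\frac1{2T}.\tag{3}$$

**Lemma 2.** *We have $0<\kappa<\infty$. For $L\ge2$,*
$$\omega(L)\le C\,\frac{\log L}L,\qquad\int_0^L\omega(y)\,dy\le C\log^2L .$$

*Proof.* Let $x\in[1,2]$ and $B=\{\tau\le1,\ d=1\}$. The Neyman–Pearson lemma gives
$$r(x)+r(-x)\ge P_x(B^c)+P_{-x}(B)\ge2\Phi(-2).$$
Thus $\kappa>0$.

Now take a test truncated at time $L$, with risk $r$, and build a new test. Observe $X$ until $s=24L^{-2}\log L$. If $|X_s/s|>L/2$, report the sign of $X_s$. Otherwise run the given test on the subsequent increments.

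The event $|X_s/s-x|\ge L/2$ has probability at most $2L^{-3}$. Outside this event an early report is correct, and the given test is started only if $|x|\le L$. So for $|x|\le2L$ the new risk is at most
$$s+r(x)1\{|x|\le L\}+2L^{-3}\cdot3L .$$
Integrating and using (3) gives $\kappa_{2L}\le\kappa_L+(96\log L+25)/L$. Each $\kappa_L$ is finite, as we may stop at once. Summing over $L,2L,4L,\dots$ proves that $\kappa$ is finite and gives the first bound. The second follows by integration, using $\omega\le\kappa$ on $[0,2]$. □

## 4 Estimating action utilities

Fix an action $i$. In this section all nodes lie in its subtree. For a node $v$, let $p_v$ be the product of the chance probabilities on the path from $i$ to $v$. Let $\chi_v=1$ if this path leaves every decision node by its optimal child, and $\chi_v=0$ otherwise. The **weight** of $v$ is $w_v=\gamma^{|v|}p_v\chi_v$. Almost surely,
$$\frac{\partial U_i}{\partial\theta_v}=w_v,\qquad\sum_{|v|=h}p_v\chi_v=1\quad(h<D).\tag{4}$$
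In a finite tree we also have $U_i=\sum_vw_v\theta_v$.

If the weights were known, the classical allocation would sample each node in proportion to its weight (Elfving, 1952). A finite tree has finitely many weights, which can be learned first. An infinite tree has unresolved near ties at every budget, and we must show that they do little harm. For the rest of this section, $D=\infty$.

### 4.1 Surveys

A **survey** of size $n\ge1$ at a node $u$ samples $\lceil\sqrt n\rceil$ times each node lying between $1$ and $d_n=\lfloor\log n/(2\log b)\rfloor$ levels below $u$. This takes at most $4n$ samples. It backs up the sample means, with deeper rewards set to zero, to estimate the utilities of the children of $u$.

Let $e_{u,n}$ be the largest absolute error among these estimates. By (1),
$$\|e_{u,n}\|_q\le C_q\big(n^{-1/4}+\gamma^{d_n/2}\big)\le C_qn^{-2\alpha},\qquad\alpha=\frac18\min\Big(1,\frac{\log(1/\gamma)}{\log b}\Big).\tag{5}$$
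At a decision node, the survey is **mistaken** if its apparently optimal child is not optimal. This requires $G_u\le2e_{u,n}$.

For the analysis, draw independent noise in advance for every pair $(u,n)$, and put $E_u=\sup_nn^\alpha e_{u,n}$. For $q>1/\alpha$, equation (5) gives
$$\mathrm E\,E_u^q\le C_q\sum_nn^{-\alpha q}<\infty,\tag{6}$$
uniformly in $u$.

### 4.2 Allocating samples

Let $\rho=(1+\gamma)/2$ and $\varepsilon=(1-\rho)/b$. Algorithm 1 passes a budget down the tree in an $\varepsilon$-greedy way.

**Algorithm 1** Allocation within a subtree

```
function Explore(u, t)
    if t < 1 return
    sample each child of u ⌈t⌉ times
    if u is a chance node
        for each child v: Explore(v, ρ p(v|u) t)
    else
        run a survey of size ⌈t⌉ at u
        for the apparently optimal child v: Explore(v, ρ t)
        for each other child v: Explore(v, ε t)
end function
```

The budgets of a node's children sum to at most $1-\varepsilon$ times its own. So Explore$(i,t)$ always uses at most $Ct$ samples. It never samples $i$ itself.

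**Lemma 3.** *Let $t\ge1$, and let $n_v$ be the number of samples of $v$ taken by Explore$(i,t)$. For all $q\ge1$ and $h\ge1$,*
$$\Big\|\sum_{|v|=h}\frac{w_v^2}{1+n_v}\Big\|_q\le\frac{C_q\gamma^h}t .$$

*Proof.* Write $t_u$ for the budget passed to $u$, with $t_u=0$ if $u$ is not reached. Fix a path $i=u_0,\dots,u_h=v$. Let $S$ be the largest $j\le h-1$ with $t_{u_j}\ge1$. Let $F_v$ be the number of mistaken surveys at $u_0,\dots,u_S$.

We have $1+n_v\ge t_{u_{S+1}}$. If $S=h-1$, this holds because the parent of $v$ samples it. Otherwise it holds because $t_{u_{S+1}}<1$. When $\chi_v=1$, the allocation rule gives $t_{u_{S+1}}\ge t\rho^hp_v\varepsilon^{F_v}$. By (4), therefore,
$$t\sum_{|v|=h}\frac{w_v^2}{1+n_v}\le\Big(\frac{\gamma^2}\rho\Big)^h\max_{|v|=h}\varepsilon^{-F_v}.\tag{7}$$

We claim that for every $\lambda>1$,
$$\mathrm E\,\lambda^{F_v}\le C_\lambda h.\tag{8}$$
Put $\beta=\rho^{\alpha/2}<1$. A child's budget is at most $\rho$ times its parent's, so $t_{u_j}\ge\rho^{-(S-j)}$ for $j\le S$. A mistake at $u_j$ thus implies $G_{u_j}\le2E_{u_j}\beta^{2(S-j)}$.

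For each deterministic $s<h$, define two counts over the decision nodes $u_j$ with $j\le s$:
$$J_s=\#\{j:G_{u_j}\le\beta^{s-j}\},\qquad K_s=\#\{j:2E_{u_j}>\beta^{-(s-j)}\}.$$
Then $F_v\le J_S+K_S$.

The gaps at $u_{j+1},u_{j+2},\dots$ do not depend on the rewards of the children of $u_j$. Integrate out these rewards for $j=0,1,\dots,s$ in turn. By (2),
$$\mathrm E\,\lambda^{2J_s}\le\prod_{m\ge0}(1+\lambda^2b^2\beta^m)\le C_\lambda .$$

If $K_s>m$, some index with $s-j\ge m$ is counted. By (6) and Markov's inequality, $P(K_s>m)\le C_q\beta^{qm}$ for every large $q$. Taking $\lambda^2\beta^q<1$ gives $\mathrm E\,\lambda^{2K_s}\le C_\lambda$. The Cauchy–Schwarz inequality and a sum over $s<h$ now prove (8).

Finally, choose $q'\ge q$ so large that $(2b)^{1/q'}\le\rho/\gamma$. Level $h$ has at most $b^h$ nodes. Applying (8) with $\lambda=\varepsilon^{-q'}$,
$$\Big\|\max_{|v|=h}\varepsilon^{-F_v}\Big\|_{q'}\le(C_{q'}hb^h)^{1/q'}\le C_{q'}(\rho/\gamma)^h .$$
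Substitute this into (7). □

### 4.3 Linearization

We use the Gaussian inequality of Maurey and Pisier (Pisier, 1986). If $Z$ is a standard normal vector, $f$ is Lipschitz and $q\ge1$, then
$$\|f(Z)-\mathrm Ef(Z)\|_q\le C_q\big\|\,|\nabla f(Z)|\,\big\|_q,$$
where $C_q$ does not depend on the dimension.

**Lemma 4.** *There is $\delta_0\in(0,1]$, depending only on $b$ and $\gamma$, such that for every $t\ge1$ each of the following can be done with at most $Ct$ samples.*

*(a) Produce an estimate $\hat U_i$ with $\|\hat U_i-U_i\|_q\le C_qt^{-1/2}$ for all $q$.*

*(b) Produce a number $o_i$ and weights $\hat w_v\ge0$ for $|v|<H$, summing to $\gamma^h$ on each level $h<H$, such that*
$$\zeta_i=o_i+\sum_{|v|<H}\hat w_v\theta_v-U_i\qquad\text{satisfies}\qquad\|\zeta_i\|_2\le Ct^{-1/2-\delta_0}.$$
*Here $H=H(t)\ge1$ is deterministic, $b^H\le Ct$, and $\zeta_i$ is a function of the sampling noise and the rewards strictly below $i$.*

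*Proof.* Let $\mathcal D$ be the data from a bounded number of adaptive samples strictly below $i$, with counts $n_v$. The likelihood factorizes, so given $\mathcal D$ the rewards are independent normals with variances $1/(1+n_v)$.

Let $f=W_i-\sum_{|v|\ge1}y_v\theta_v$, where $y$ has finite support and is determined by $\mathcal D$. Then, for $q\ge2$,
$$\big\|f-\mathrm E[f\mid\mathcal D]\big\|_q^2\le C_q\Big\|\sum_{|v|\ge1}\frac{(w_v-y_v)^2}{1+n_v}\Big\|_{q/2}.\tag{9}$$
To see this, condition on $\mathcal D$ and on all rewards deeper than level $m$, and apply the Gaussian inequality with (4). As $m\to\infty$, the conditional mean tends to $\mathrm E[f\mid\mathcal D]$, by backward martingale convergence and Kolmogorov's zero-one law. Fatou's lemma gives (9).

For (a), run Explore$(i,t)$. Let $\hat U_i$ be $\mathrm E[W_i\mid\mathcal D]$ plus the mean of $\lceil t\rceil$ samples of $i$. Apply (9) with $y=0$, and sum Lemma 3 over $h$.

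For (b), put $H=1+\lfloor\alpha\log t/(6\log b)\rfloor$ and $n=\lceil tb^{-H}\rceil$. Run Explore$(i,t)$. Also take $n$ samples of each node with $1\le|v|<H$, and run a fresh survey of size $n$ at each decision node of level less than $H$.

Define $\hat w$ as $w$ was defined, but using the children selected by these fresh surveys. In particular $\hat w_i=1$. Take $y=\hat w$ in the definition of $f$, and let $o_i=\mathrm E[f\mid\mathcal D]$. Then $\zeta_i=\mathrm E[f\mid\mathcal D]-f$.

By (2) and (5), a fresh survey is mistaken with probability at most
$$P(G_u\le n^{-\alpha})+P(2e_{u,n}>n^{-\alpha})\le Cn^{-\alpha}.$$
The sum $\sum_{|v|<H}(w_v-\hat w_v)^2$ is at most $2\sigma$, and is zero if no fresh survey is mistaken. Using Lemma 3 for levels $H$ and deeper, (9) gives
$$\mathrm E\,\zeta_i^2\le Cb^Hn^{-1-\alpha}+\frac{C\gamma^H}t\le\frac Ct\Big(t^{-\alpha/2}+t^{-\alpha\log(1/\gamma)/(6\log b)}\Big).\qquad\square$$

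## 5 Regret bounds

### 5.1 A lower bound for all policies

The lower bound reveals to the agent everything except one number, which shifts two subtrees in opposite directions. No choice of node gives more than one unit normal observation of that number, so the agent faces a sign test.

**Theorem 1.** *For every integer $H$ with $1\le H\le D$,*
$$R_c^*\ge\tfrac12\kappa g\,(4\sigma_H^2c)^{2/3}-Cb^Hc\log^2(1/c).$$

*Proof.* Put $a=(4\sigma_H^2c)^{1/3}$ and $B=b^H$. Fix a policy and actions $i<j$, and write $\Delta=U_i-U_j$.

Let $e_v=1$ at the nodes of level less than $H$ in the subtree of $i$. Let $e_v=-1$ at such nodes in the subtree of $j$, and $e_v=0$ elsewhere. Then $|e|^2\le2B$. Decompose $\theta=\theta^\perp+Se$ orthogonally, so that $S\sim\mathrm{Normal}(0,|e|^{-2})$ is independent of $\theta^\perp$.

Backups commute with adding a constant. So $S$ adds $\sigma_HS$ to $U_i$, subtracts $\sigma_HS$ from $U_j$, and leaves the other actions unchanged. Hence
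$$\Gamma=U_i+U_j-2Z_{ij}$$
is a function of $\theta^\perp$, and $A_{ij}=\{|\Delta|<\Gamma\}$. Given $\theta^\perp$, the gap $\Delta$ is normal with variance $4\sigma_H^2/|e|^2\ge2/B$. Its conditional density $\psi$ therefore satisfies $\psi\le B$ and $|\psi'|\le B$.

Fix $\theta^\perp$, and let $X$ have drift $x=\Delta/a$. An increment of $X$ over time $c/a$ is equivalent to an observation of $\Delta$ with variance $a^3/c=4\sigma_H^2$. That is an observation of $S$ with variance one, from which a sample of any node can be simulated.

The policy thus defines a test, with $\tau=Nc/a$ and with $d=1$ exactly when $I=i$. If $d\Delta<0$, the policy loses at least $|\Delta|$. So $\ell(\theta)\ge a\,r(\Delta/a)$, where $r$ is the risk of this test.

On $\{\Gamma>0\}$,
$$\psi(y)1\{|y|<\Gamma\}\ge(\psi(0)-B|y|)^+1\{|y|<\Gamma\}=B\int_0^{\psi(0)/B}1\{|y|<\min(s,\Gamma)\}\,ds .$$
Multiply by $a\,r(y/a)$ and integrate over $y$. This gives
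$$\begin{aligned}\mathrm E[\ell(\theta)1_{A_{ij}}\mid\theta^\perp]&\ge a^2B\int_0^{\psi(0)/B}\kappa_{\min(s,\Gamma)/a}\,ds\\&\ge a^2\Big(\kappa\psi(0)-B\int_0^1\omega(s/a)\,ds-B\,\omega(\Gamma/a)\Big).\end{aligned}$$

By Lemma 2, $\int_0^1\omega(s/a)\,ds\le Ca\log^2(1/a)$. If $k=2$, then $\Gamma=\infty$ and the last term vanishes. Otherwise $Z_{ij}$ has density at most $k$ and is independent of $U_i+U_j$, so $\Gamma$ also has density at most $k$. Hence
$$\mathrm E[\omega(\Gamma/a)1\{\Gamma>0\}]\le k\int_0^1\omega(s/a)\,ds+\omega(1/a)\le Ca\log^2(1/a).$$

Conditioning on $\theta^\perp$ in the limit of Lemma 1 shows that $\mathrm E[\psi(0)1\{\Gamma>0\}]=g_{ij}$. Therefore
$$\mathrm E[\ell(\theta)1_{A_{ij}}]\ge\kappa g_{ij}a^2-CBc\log^2(1/c).$$
The events $A_{ij}$ are disjoint. Sum over pairs and apply Lemma 1. □

### 5.2 A matching policy

The policy first screens the actions with rough estimates. If two remain close, it holds a *duel*, which runs a nearly optimal sign test on the difference of their linearized utilities. Screening by elimination is a standard idea, going back to Paulson (1964).

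From now on $a=(4\sigma^2c)^{1/3}$. The parameters are as follows.

| | $D<\infty$ | $D=\infty$ |
|---|---|---|
| $\Lambda$ | $8\sigma\sqrt{\log(1/a)}$ | $a^{-\delta_0/(3+2\delta_0)}$ |
| $t_0$ | $1$ | $a^{-6/(3+2\delta_0)}$ |
| Estimates at stage $t$ | sample every node $t$ times and back up the means | Lemma 4(a) for every action |

Let $z_t=\Lambda/\sqrt t$, and let $t_*$ be the least power of two with $z_{t_*}\le a$. Note that $t_0\le a^{-2}\le t_*$.

**Screening.** At stages $t=1,2,4,\dots,t_*$, compute fresh estimates. Call the stage **ready** if all of the following hold:

- $t\ge t_0$;
- the second action leads the third, if there is one, by more than $z_t$;
- when $D<\infty$, the apparently optimal child of every decision node beats its siblings by more than $z_t$.

Then apply the first rule that fits:

1. If the leading action is ahead by more than $z_t$, take it.
2. If the stage is ready, hold a duel between the two leading actions.
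3. If $t=t_*$, take the leading action.
4. Otherwise go to the next stage.

**The duel.** Let the actions be $i<j$. If $D=\infty$, apply Lemma 4(b) to both with budget $t_0$. If $D<\infty$, set $H=D$ and $o_i=o_j=0$, and define $\hat w$ from the apparently optimal children at the current stage.

By (3), we can fix a test with
$$\tau\le1/a,\qquad\int_{|x|\le a^{-4}}r(x)\,dx\le\kappa+a .\tag{10}$$
For each node $v$, join the partial sums of fresh samples by independent Brownian bridges. This gives a Brownian motion $Y_v$ with drift $\theta_v$, whose path up to time $y$ needs $\lceil y\rceil$ samples. With $m=2\sigma_Hs/a^2$, define
$$X_s=\frac a{2\sigma_H}\Big(m(o_i-o_j)+\sum_{v\in T_i}Y_v(m\hat w_v)-\sum_{v\in T_j}Y_v(m\hat w_v)\Big),$$
where $T_i$ is the set of nodes of level less than $H$ in the subtree of $i$. Run the test on $X$. Take $i$ if $d=1$, and $j$ otherwise.

The weights in each subtree sum to $\sigma_H$. So, given $\theta$ and the earlier data, $X$ is a unit Brownian motion whose drift is the difference of the linearized utilities divided by $a$. The cost of the duel, including its preparation, is at most
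$$c\cdot4\sigma_H^2\tau/a^2+2cb^H+Cct_0\le a\tau+Cct_0 .\tag{11}$$

**Theorem 2.** *The regret of this policy is at most $\frac12\kappa ga^2+Cc\log^2(1/c)$ if $D<\infty$. If $D=\infty$, it is at most $\frac12\kappa ga^2+Cc^{2/3+\delta}$ for some $\delta=\delta(b,\gamma)>0$.*

*Proof.* Draw the noise for all stages and all linearizations in advance, so that their results are defined even if the policy does not perform them. If $D<\infty$, put $\zeta_i=0$. Let $\Omega$ be the event that:

- every utility estimate at every stage $t$ has error at most $z_t/2$; and
- $|U_i+\zeta_i-U_j-\zeta_j|\le a^{-3}$ for all $i,j$.

There are $O(\log(1/a))$ stages. Each violates the first condition with probability at most $Ca^7$. This follows from the normal tail bound if $D<\infty$, and from Lemma 4(a) with large $q$ if $D=\infty$. Chebyshev's inequality handles the second condition, so $P(\Omega^c)\le Ca^6$.

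The total sampling cost never exceeds $Cct_*+1\le C$, and the utilities are square integrable. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes at most $Ca^3\le Cc$ to the regret. We now work on $\Omega$.

*The cost of screening.* Rule 1 incurs no loss. If it does not apply at stage $t$, then $G\le2z_t$, which has probability at most $Cz_t$.

Suppose that also $t\ge t_0$ and the stage is not ready. Then either $G'\le3z_t$, or the tree is finite and $G_u\le2z_t$ at some decision node. By the conditional form of (2), the probability of this together with $G\le2z_t$ is at most $Cz_t^2$. So screening has expected cost at most
$$Cc\Big(1+\sum_{t<t_0}tz_t+\sum_{t_0\le t\le t_*}tz_t^2\Big)\le Cc\big(\Lambda\sqrt{t_0}+\Lambda^2\log(1/c)\big),\tag{12}$$
where the sums run over powers of two. Rule 3 is used with probability at most $Ca^2$ and loses at most $a$, so it contributes at most $Cc$.

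*The cost of the duel.* Write $\Delta=U_i-U_j$ and $\zeta=\zeta_i-\zeta_j$. If $i$ and $j$ duel, then $A_{ij}$ holds and $|\Delta|\le2z_{t_0}$. In the finite case, readiness also gives $\hat w=w$. In both cases the drift of $X$ is $(\Delta+\zeta)/a$.

The loss is $(-d\Delta)^+\le(-d(\Delta+\zeta))^++|\zeta|$. The samples that form $X$ are fresh, so by (11) the conditional expected cost plus loss is at most
$$a\,r\big((\Delta+\zeta)/a\big)+|\zeta|+Cct_0 .\tag{13}$$

The reward $\theta_i$ is independent of $(W_i,U_j,Z_{ij},\zeta)$. Integrate over it on the event $|\Delta|\le2z_{t_0}$. The last two terms of (13) then contribute at most
$$Cz_{t_0}\big(\mathrm E|\zeta|+ct_0\big).\tag{14}$$

For the first term, enlarge $A_{ij}$ to $\{U_j>Z_{ij}\}$ and substitute $x=(\Delta+\zeta)/a$ for $\theta_i$. Since $\phi$ is bounded by one and 1-Lipschitz, the contribution is at most
$$\begin{aligned}&a^2\int_{|x|\le a^{-4}}r(x)\,\mathrm E\big[\phi(U_j-W_i-\zeta+ax)1\{U_j>Z_{ij}\}\big]dx\\&\qquad\le a^2\int_{|x|\le a^{-4}}r(x)\big(g_{ij}+\mathrm E|\zeta|+\min(a|x|,1)\big)dx .\end{aligned}\tag{15}$$
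By (10) and the definition of $\kappa_L$, the integral of $r$ over $L<|x|\le a^{-4}$ is at most $\omega(L)+a$. Lemma 2 gives
$$\int_{|x|\le a^{-4}}r(x)\min(a|x|,1)\,dx\le a\int_0^{1/a}(\omega(L)+a)\,dL\le Ca\log^2(1/a).$$

*The total.* Add (12), (14) and (15), summing over pairs with Lemma 1. Since $z_{t_0}\ge a^2$ and $\Lambda^2\ge\log(1/a)$,
$$R_c^\pi\le\tfrac12\kappa ga^2+C\Big(c\Lambda^2\log(1/c)+c\Lambda\sqrt{t_0}+z_{t_0}\max_i\mathrm E|\zeta_i|\Big).$$
If $D<\infty$, the bracket is $O(c\log^2(1/c))$. If $D=\infty$, Lemma 4(b) and the choice of $t_0$ make its last two terms $O(a^{2+\delta_0/(3+2\delta_0)})$. The first term is smaller, because $\Lambda\le a^{-1/5}$. □

### 5.3 The optimal regret

**Theorem 3 (main theorem).** *In every normal tree model, as $c\to0$,*
$$R_c^*=\tfrac12\kappa g\,(4\sigma^2c)^{2/3}+\begin{cases}O\big(c\log^2(1/c)\big)&\text{if }D<\infty,\\[2pt] O\big(c^{2/3+\delta}\big)&\text{if }D=\infty,\end{cases}$$
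*where $\delta>0$ and the implied constants depend only on $b,\gamma,D$. In particular, for $k$ actions with unit normal priors and unit normal errors,*
$$R_c^*=2^{1/3}\kappa M(k)\,c^{2/3}+O\big(c\log^2(1/c)\big).$$

*Proof.* Theorem 2 is the upper bound. For the lower bound, take $H=D$ in Theorem 1 if the tree is finite. Otherwise take $H=\lfloor\log(1/c)/(6\log b)\rfloor$. Then $b^H\le c^{-1/6}$, and $\sigma-\sigma_H=\sigma\gamma^H$ is at most a constant times a positive power of $c$. □

Since $g\le M(k)$, the leading term for an infinite tree is at most $(1-\gamma)^{-4/3}$ times that of the one-shot problem with the same $k$. This holds however widely the tree branches below the root.

The theorem also holds if each simulation must follow a chosen path from the root and pays $c$ for every node on it. The lower bound is immediate. For the upper bound, screening and linearization sample only at depth $O(\log(1/c))$, or at bounded depth in a finite tree. Their extra cost is absorbed by the remainder, after decreasing $\delta$. In the duel, let $s_v\ge0$ be $\hat w_v$ minus the total weight of its children, with weights on level $H$ set to zero. Simulating $\lceil ms_v\rceil$ paths ending at each $v$ supplies all the required samples in at most $2\sigma_Hm+2Hb^H$ steps.

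### 5.4 Round robin and fixed sampling orders

For $D=1$, let $R_c^{\mathrm{rr}}$ be the least regret among policies that sample in complete rounds, with an arbitrary stopping rule. Theorem 8 of Hay and Russell says that $R_c^*\ge R_{c/k}^{\mathrm{rr}}$.

**Theorem 4.** *For $D=1$,*
$$R_c^{\mathrm{rr}}=\tfrac12\kappa M(k)(2kc)^{2/3}+O\big(c\log^2(1/c)\big).$$
*Hence $R_c^{\mathrm{rr}}/R_c^*\to(k/2)^{2/3}$ and $R_c^*/R_{c/k}^{\mathrm{rr}}\to2^{2/3}$.*

*Proof.* Put $c'=kc/2$. In the proof of Theorem 1, only samples of $i$ and $j$ need increments of $X$. A round robin policy takes $2N/k$ of these, and $cN=c'(2N/k)$. So the lower bound holds with $c'$ in place of $c$.

Conversely, take the policy of Section 5.2 for cost $c'\ge c$. Its screening already uses complete rounds, and its duel samples two actions equally often. Complete each such pair of samples to a round, at cost $kc=2c'$, and ignore the extra results. Theorem 2 at cost $c'$ bounds the regret. □

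In an infinite tree, giving up the adaptive choice of nodes can cost much more. Let $R_c^{\mathrm{fix}}$ be the least regret among policies that fix their sequence of nodes in advance. The sequence may depend on $c$, and the stopping rule is arbitrary.

**Theorem 5.** *Consider the complete infinite $b$-ary tree of max nodes. If $\nu=\log b/\log(1/\gamma)>2$, then*
$$R_c^{\mathrm{fix}}=c^{\,2/(1+\nu)+o(1)} .$$

*Proof.* Let $h=\lceil\log(1/c)/\log(b/\gamma)\rceil$ and $y=\gamma^h$. Then $y$ has order $c^{1/(1+\nu)}$, and $y\le cb^h\le Cy$.

For the lower bound, let $v^*$ be the node of level $h$ on the optimal path from action 1. By symmetry, $v^*$ is uniform over $b^h$ nodes and independent of the action utilities. Let $A$ be the event that:

- $v^*$ is not among the first $n=\lfloor b^h/2\rfloor$ entries of the sequence;
- $y/3\le\max_{j\ne1}U_j-U_1\le2y/3$; and
- $\theta_{v^*}\le C_1\sqrt h$.

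The difference in the second condition has a continuous positive density. For a large enough constant $C_1$, the third condition fails with probability at most $b^he^{-C_1^2h/2}\le y^2$. Thus $P(A)\ge y/C$.

For $\theta\in A$, obtain $\theta'$ by adding one to $\theta_{v^*}$. This preserves $v^*$ and raises $U_1$ by $y$. Action 1 loses at least $y/3$ under $\theta$, and every other action loses at least $y/3$ under $\theta'$. The first $n$ observations have the same law in both cases, and taking more than $n$ costs at least $y/2$. Hence $\ell(\theta)+\ell(\theta')\ge y/3$.

On each set $A\cap\{v^*=v\}$, the map $\theta\mapsto\theta'$ is a translation. It lowers the prior density by a factor of at most $e^{C_1\sqrt h+1/2}$. The images of these sets are disjoint, since $v^*$ is preserved. Integrating over $A$ gives
$$\tfrac13yP(A)\le\big(1+e^{C_1\sqrt h+1/2}\big)R_c^\pi ,$$
which proves the lower bound.

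For the upper bound, fix $\eta>0$. At stage $s=0,\dots,h$, sample every node of level $j\le s$ exactly $b^{s-j}$ times. Back up the means, with deeper rewards set to zero. Since $\gamma\sqrt b>1$, equation (1) bounds the $L^q$ error of the action estimates by $C_q\gamma^s\sqrt{s+1}$. Take the leading action as soon as its lead exceeds $c^{-\eta}\gamma^s$, or else at stage $h$.

Outside an event of probability $O(c^2)$, every error is at most half its stage's threshold. That event contributes $O(c)$ to the regret, as in Theorem 2. By (2), the remaining regret is at most
$$Cc\sum_{s\le h}(s+1)b^sc^{-\eta}\gamma^s+C(c^{-\eta}y)^2\le C_\eta c^{-2\eta}y^2 .$$
As $\eta$ is arbitrary, this completes the proof. □

## 6 Prospects for metalevel control

The proofs suggest a design for MCTS when simulation is cheap. Screen the actions roughly, share samples between the two leaders in proportion to each node's weight, and stop by a sign test on their difference. In the model studied here, no other policy improves on this to first order.

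Several questions remain.

- *Practical policies.* In infinite trees our policy evaluates posterior expectations. As in Hay and Russell's model, only samples are charged for, and we have not bounded this extra work. The remainder constants may also be large when $\gamma$ is near one.
- *Other sampling models.* We assumed independent normal rewards and known transition probabilities. Bernoulli samples, unknown transitions and nodes shared between subtrees would each change the variance of the duel, and are not covered.
- *The next term.* We do not know whether $c\log^2(1/c)$ is the true order of the remainder in general finite trees, or what the best $\delta$ is in infinite ones.

## References

P. J. Bickel and J. A. Yahav. On the Wiener process approximation to Bayesian sequential testing problems. In *Proc. Sixth Berkeley Symposium on Mathematical Statistics and Probability*, volume 1, 1972.

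S. Bubeck and R. Munos. Open loop optimistic planning. In *COLT*, 2010.

H. Chernoff. Sequential tests for the mean of a normal distribution. In *Proc. Fourth Berkeley Symposium on Mathematical Statistics and Probability*, volume 1, 1961.

H. Chernoff. Sequential tests for the mean of a normal distribution III (small t). *Annals of Mathematical Statistics*, 36, 1965.

S. E. Chick and P. Frazier. Sequential sampling with economics of selection procedures. *Management Science*, 58, 2012.

S. E. Chick, Z. Li, and L. J. Hong. Economics of selection in ranking & selection: Neither fixed-precision nor fixed-budget. arXiv:2611.13451, 2026.

L. Dorard and J. Shawe-Taylor. Gaussian process bandits for tree search: Theory and application to planning in discounted MDPs. arXiv:1009.0605, 2010.

G. Elfving. Optimum allocation in linear regression theory. *Annals of Mathematical Statistics*, 23, 1952.

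D. Fudenberg, P. Strack, and T. Strzalecki. Speed, accuracy, and the optimal timing of choices. *American Economic Review*, 108, 2018.

J.-B. Grill, M. Valko, and R. Munos. Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning. In *NeurIPS*, 2016.

M. O. Harding and K. Kandasamy. Balancing performance and costs in best arm identification. arXiv:2505.20583, 2025.

N. Hay and S. Russell. Metareasoning for Monte Carlo tree search. Technical Report UCB/EECS-2011-119, University of California, Berkeley, 2011.

N. Hay, S. Russell, D. Tolpin, and S. E. Shimony. Selecting computations: Theory and applications. In *UAI*, 2012.

Huang, Hou, and Tan. Bayesian best-arm identification with abstention: A polynomial-to-exponential phase transition. 2026. Cited as described by Russo and Pacchiano (2026).

L. Kocsis and C. Szepesvári. Bandit based Monte-Carlo planning. In *ECML*, 2006.

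J. Komiyama, K. Ariu, M. Kato, and C. Qin. Rate-optimal Bayesian simple regret in best arm identification. arXiv:2111.09885, 2021.

E. Paulson. A sequential procedure for selecting the population with the largest mean from k normal populations. *Annals of Mathematical Statistics*, 35, 1964.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer, 1986.

S. Russell and E. Wefald. *Do the Right Thing*. MIT Press, 1991.

A. Russo and A. Pacchiano. The shape of sample complexity in Bayesian best-arm identification. arXiv:2612.24843, 2026.

G. Tesauro, V. T. Rajan, and R. Segal. Bayesian inference in Monte-Carlo tree search. In *UAI*, 2010.
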